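# Two Outcomes Are Enough: Generic Learning in Gaussian Linear Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian experimenter repeatedly picks an action from an interval and sees $m$ outcomes, each an unknown affine function of the action plus normal noise. With one outcome, incomplete learning is known to be the rule. We prove that a second outcome generically reverses this. Let $m\ge2$, and let payoffs be smooth and strictly concave, with an interior optimum in every possible state. Then for almost every smooth prior, every discount factor in $[0,1)$ and every optimal strategy, actions converge almost surely to the full-information optimum. The extra outcomes need not enter payoffs.

For arbitrary smooth payoffs, learning is generically complete unless actions converge to a corner, or to an action whose first-order condition holds in every state not yet ruled out. The threshold is sharp: with one outcome, a myopic experimenter can fail for an open set of smooth priors. We apply the results to observational learning by successive cohorts.

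> Two are better than one; because they have a good reward for their labour.
>
> — Ecclesiastes 4:9

## 1. INTRODUCTION

Rational learning can stop short of the truth. A monopolist may settle on the wrong price, as in Rothschild (1974) and McLennan (1984). A society may settle on the wrong action, as in Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992). Smith and Sørensen (1996), henceforth SS, showed that these are one phenomenon: a sequence of selfish individuals behaves like a myopic experimenter who chooses decision rules. They also showed that patience need not cure the failure (see further Smith, Sørensen, and Tian (2021)). Which feature of an experimentation problem, then, makes incomplete learning robust?

**A Clue.** Easley and Kiefer (1988) proved that learning is generically complete with finitely many states and actions. SS close by noting that the classic examples which escape this result all have binary signals. Each experiment thus measures a single number. Their explanation is static: the fewer the signals, the fewer equations an uninformative action must satisfy.

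**A Puzzle.** Counting equations is of no help in the regression model of Kiefer and Nyarko (1989). Suppose action $x$ yields the outcomes $\alpha+\beta x+\varepsilon\in\mathbb R^m$. A constant action identifies only $m$ of the $2m$ unknown coefficients. So self-confirming beliefs are plentiful however many outcomes are observed.

For $m=1$, such beliefs do trap the experimenter. Lai and Robbins (1982) and den Boer and Zwart (2014) proved that least squares control can converge to the wrong action. The strongest results are those of Kaji, Kandori, and Yamamoto (2026a,b), henceforth KKY. With a normal prior and any discount factor below one, every optimal policy *almost surely* fails to learn the slope at regular parameters.

**A Resolution.** We show that the number of outcomes is nonetheless decisive, for a dynamic reason. *With two or more outcomes, confounding beliefs at interior actions still exist, but generically beliefs do not converge to them.* There are three steps.

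First, the mean outcome at the customary action is never known exactly, and its estimate moves by about $1/n$ in period $n$. These revisions are not summable. They dislodge the action unless revisions of the slope can offset them. With one outcome an offset is available. With several, two gradients in $\mathbb R^m$ must be collinear. We prove this for every discount factor, assuming no smoothness of the value function or the policy.

Second, beliefs that pass this test can exist robustly, but they solve at least two equations. Brownian motion hits points on the line and misses them in the plane. We prove a counterpart for posterior beliefs that holds under *every* strategy, even though the target moves as the experimenter learns.

Third, the equations may be degenerate at some beliefs. We show that a limit belief would have to be degenerate to infinite order, and that almost every prior excludes this.

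Outside variation is known to help myopic learners: see Wang (2021) on public payoff shocks, and Bastani, Bayati, and Khosravi (2021) on covariates. Those shocks persist forever. Here the environment never changes, and every disturbance is a vanishing revision of the experimenter's own beliefs.

**Overview.** Section 2 gives the model, and section 3 embeds an observational learning model in it. Section 4 states the results and assembles their proofs. Longer arguments are in the appendix.

## 2. EXPERIMENTATION MODEL

**Information.** The state is an $m\times2$ matrix $\theta=(\alpha,\beta)$. In period $n=0,1,\dots$ the experimenter chooses $x_n\in X=[\underline x,\bar x]$ and observes
$$y_n=\alpha+\beta x_n+\varepsilon_n,\qquad \varepsilon_n\ \text{i.i.d. } N(0,I_m).$$
As in SS and Aghion, Bolton, Harris, and Jullien (1991), his payoff $u(x_n,\theta)$ conveys no further information. It may be the expectation of a reward that depends on $(x_n,y_n)$. Call a function *tame* if it is $C^\infty$ and it and each of its derivatives are bounded by a polynomial in $\theta$. We assume $u$ is tame.

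For $c\in X$, let $S=(a,b,c,s,\tau)$ denote the law under which the *level* $\alpha+\beta c\sim N(a,\tau I)$ and the *slope* $\beta\sim N(b,sI)$ are independent. The prior has a tame density $\rho\ge0$ with respect to some such law $S_0$, with $s_0,\tau_0>0$. This allows every nondegenerate normal prior, and every smooth density of compact support.

**Almost Every Prior.** Fix $h_1,h_2,\ldots\in C_c^\infty(\mathbb R^{2m})$ whose span is dense in $C_c^\infty$ in every $C^r$ norm. Scale them so that $\sum_j\sup|h_j|<1$ and $\sum_j\|h_j\|_{C^r}<\infty$ for all $r$. Draw $\omega_j$ independently and uniformly from $[-1,1]$. A statement holds for *almost every prior* if, for each $\rho$ and each such sequence, it holds with probability one for the density proportional to
$$\rho\,\Big(1+\sum_j\omega_jh_j\Big).$$
This notion is in the spirit of prevalence (Hunt, Sauer, and Yorke (1992)). The perturbation can be arbitrarily small, and it preserves the set $\{\rho>0\}$ of *possible* states.

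**Bayesian Decision-Making.** Let $\delta\in[0,1)$. A strategy is *optimal* if after almost every history it maximizes the conditional expectation of $\sum_{j\ge n}\delta^{j-n}u(x_j,\theta)$. Any randomizing device is observed at the outset.

An experimenter with prior density $\rho$ and payoff $u$ ranks strategies just as one with prior $S_0$ and payoff $\rho u$. *In the proofs, we therefore draw $\theta$ from $S_0$.* Almost sure statements carry over to the true prior by absolute continuity. Write $E_n$ for expectation given the history before period $n$, and put
$$W(x,S)=\int\rho(\theta)u(x,\theta)\,dS(\theta),\qquad Z(S)=W_x(c,S).$$
Subscripts $x,a,b$ denote partial derivatives.

**Learning as a Stochastic Process.** The posterior $S_n$ is normal with mean $M_n$, and its rows are independent with a common covariance matrix $K_n$. Let $\phi(x)=(1,x)^\top$, $e=(1,0)^\top$ and $r=(-c,1)^\top$. The two descriptions of a belief are linked by $M=ae^\top+br^\top$ and $K=\tau ee^\top+srr^\top$. Define
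$$\zeta_n=s_n(x_n-c_n),\qquad \kappa_n=(\tau_n^2+\zeta_n^2)^{1/2},\qquad \nu_n=\big(1+\phi(x_n)^\top K_n\phi(x_n)\big)^{1/2},$$
and $k_n=K_n\phi(x_n)/\nu_n=(\tau_ne+\zeta_nr_n)/\nu_n$. Normal updating gives
$$M_{n+1}=M_n+\xi_nk_n^\top,\qquad K_{n+1}=K_n-k_nk_n^\top. \tag{1}$$
The standardized forecast errors $\xi_n$ are i.i.d. $N(0,I_m)$ under every strategy. Also,
$$\frac1{\tau_{n+1}}=\frac1{\tau_n}+1,\qquad c_{n+1}=c_n+\tau_{n+1}(x_n-c_n),\qquad \frac1{s_{n+1}}=\frac1{s_n}+\frac{(x_n-c_n)^2}{1+\tau_n}. \tag{2}$$
Thus $c_n$ is an average of past actions, the *customary action*. The function $Z$ is the marginal payoff there, and $\kappa_n$ measures the size of the belief revision.

**Lemma 1** *Under any strategy, $\sum_n\kappa_n^2$ is bounded by a constant, and $S_n$ converges a.s. to a normal law $S_\infty$. If $s_\infty=0$, this is the point mass on $\theta$. If $s_\infty>0$, then $x_n$ and $c_n$ have a common limit $c_\infty$, and $a_\infty=\alpha+\beta c_\infty$.*

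*Proof:* The ratio $|k_n|/\kappa_n$ is bounded above and away from zero, and $\sum|k_n|^2\le\operatorname{tr}K_0$. The martingale $M_n$ and the decreasing matrices $K_n$ converge. Their limits describe the law of $\theta$ given the whole history. If $s_\infty=0$ then $K_\infty=0$. Otherwise $\sum(x_n-c_n)^2<\infty$ by (2), so $c_n$ converges by Cauchy–Schwarz. The level at $c_\infty$ then has variance zero. $\square$

## 3. MODEL COMPARISON

The mapping of SS turns the following herding model into a special case. Each period a new cohort of unit mass decides whether to adopt an innovation. Its common value $v(\theta)$ is tame, and interior to $X$ in every possible state. Each individual privately knows his cost of adoption. For $x\in X$, the share with cost at most $x$ is $\alpha_1+\beta_1x$, where $\beta_1>0$. A cost is therefore also a private signal of the state. Successors see each cohort's adoption share with normal noise, and perhaps $m-1$ other statistics of the form in section 2.

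An individual with cost in $X$ expects the value $E[\beta_1v]/E[\beta_1]$, where expectations use the public belief. Those with costs outside $X$ have a dominant action. So in equilibrium everyone adopts when his cost is below this cutoff. Up to a term free of $x$, cohort welfare under cutoff $x$ is
$$u(x,\theta)=\beta_1\big(v(\theta)x-x^2/2\big),$$
and the equilibrium cutoff maximizes its expectation.

| Observational learning | Experimentation |
|---|---|
| Cutoff rule | Action $x$ |
| Published statistics | Outcomes $y$ |
| Selfish individuals | $\delta=0$ |
| Planner who chooses cutoffs in $X$ | $\delta>0$ |
| Efficient cutoff $v(\theta)$ | Full-information optimum |

An incorrect interior limit is *confounded learning*, in the language of Smith and Sørensen (2000). Individuals keep using their private information, and yet history stops teaching.

## 4. TWO OUTCOMES

### 4.1 Long Run Learning

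**Theorem 1 (Generic Learning)** *Let $m\ge2$ and let $u$ be tame. For almost every prior, the following holds for every $\delta\in[0,1)$ and every optimal strategy. Almost surely, at least one of these events occurs:*

- *(a) the posterior converges to the point mass on $\theta$;*
- *(b) $x_n$ converges to an endpoint of $X$;*
- *(c) $x_n$ converges to some $x_\infty$, and $u_x(x_\infty,\theta')=0$ in every possible state $\theta'$ with $\alpha'+\beta'x_\infty=\alpha+\beta x_\infty$.*

**Theorem 2 (Convergence to the Optimum)** *Let $m\ge2$ and let $u$ be tame. Suppose that in each possible state, $u(\cdot,\theta)$ is strictly concave with an interior maximizer $x^*(\theta)$. Then for almost every prior, every $\delta\in[0,1)$ and every optimal strategy, $x_n\to x^*(\theta)$ almost surely.*

The payoff may depend on $(\alpha_1,\beta_1)$ alone. Some priors must then be excepted, since the other outcomes are useless if their coefficients are independent of these two. With one outcome, by contrast, no small perturbation of the prior need help.

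**Theorem 3 (One Outcome Is Not Enough)** *Let $m=1$ and $\delta=0$. Suppose that on an open set of states, $u_{xx}<0$ and $x^*$ is interior. Suppose that at some $\theta^*$ in this set, $x^*$ has a nonzero derivative in the direction $(-x^*(\theta^*),1)$. Then some smooth prior, compactly supported in the set, has the following property. After multiplication by any tame $1+h$ with $\|h\|_{C^6}$ small, and normalization, actions converge with positive probability to an interior limit other than $x^*(\theta)$.*

In the cohort model, confounded learning can thus be robust when only the adoption share is published. For almost every prior it disappears once a second statistic is published, with or without a planner.

Theorem 3 serves to show sharpness. Its proof, in Appendix A.5, adapts the contraction idea that KKY use for normal priors. The rest of this section proves Theorems 1 and 2.

### 4.2 Where Beliefs Can Settle

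The first restriction on limit beliefs is familiar from Easley and Kiefer (1988). It is proved in Appendix A.1.

**Lemma 2** *Under an optimal strategy, a.s. every limit point $x$ of the actions satisfies $W_x(x,S_\infty)(x'-x)\le0$ for all $x'\in X$.*

Let $\mathcal P\subset\mathbb R^{2m+2}$ be the open set of points $p=(a,b,c,s)$ with $c$ interior and $s>0$. We identify $p$ with the belief $(p,0)$. Say that the experimenter is *trapped* if $S_\infty\in\mathcal P$. By Lemma 2, he then has $Z(S_\infty)=0$. The next restriction has no static counterpart.

**Proposition 1 (Collinearity)** *Under an optimal strategy, a.s. if the experimenter is trapped, the vectors $Z_a(S_\infty),Z_b(S_\infty)\in\mathbb R^m$ are linearly dependent.*

To first order, $Z$ moves by $(\tau Z_a+\zeta Z_b)\cdot\xi/\nu$. If the gradients are independent, no action makes this much smaller than $1/n$. Appendix A.2 shows that such shocks cannot be absorbed forever.

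For $m\ge2$, a trap therefore also satisfies
$$D\equiv Z_{a_2}Z_{b_1}-Z_{a_1}Z_{b_2}=0.$$
This does not yet eliminate traps. Take $m=2$, $\rho=1$, $\underline x>0$ and $u=x(\beta_1+\alpha_2^2/2)-x^2/2$. Then
$$Z=b_1+\tfrac12(a_2-cb_2)^2+\tfrac12c^2s-c,\qquad D=a_2-cb_2.$$
For every $(a,c,s)$ there is a solution $b$ of $Z=D=0$. The Jacobian in $b$ is nonsingular, so the solution survives small perturbations of the prior.

Let $f:\mathcal P\to\mathbb R^2$ be smooth. Call $p$ a *regular zero* of $f$ if $f(p)=0$, the $2\times m$ matrix $f_b(p)$ has rank two, and $f_a(p)$ is not a scalar multiple of $f_b(p)$.

**Proposition 2 (Regular Zeros Are Missed)** *Fix a smooth $f:\mathcal P\to\mathbb R^2$. Under any strategy, $S_\infty$ is a regular zero of $f$ with probability zero.*

The proof is in Appendix A.3. It settles the example, where all zeros of $(Z,D)$ are regular.

### 4.3 Degenerate Traps

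In general some zeros of $(Z,D)$ are not regular. We therefore apply Proposition 2 to many functions at once. Let $\mathcal R$ be the countable ring of functions on $\mathcal P$ generated by $Z$ and its partial derivatives of all orders in $(a,b)$.

Call $p\in\mathcal P$ *flat* if, after relabeling the outcomes, there is a smooth curve through $p$ with three properties.

- It is parametrized by one coordinate $\sigma\in\{a_1,b_2\}$, and only $\sigma$ and $b_1$ vary along it.
- $Z$ vanishes along it to infinite order at $p$.
- Either $Z_{b_1}$ does so too, or else $D$ does and $Z_{b_1}(p)\ne0$.

**Lemma 3** *Let $m\ge2$. Suppose $Z(p)=0$, the vectors $Z_a(p),Z_b(p)$ are dependent, and $p$ is not a regular zero of any pair of functions in $\mathcal R$. Then $p$ is flat.*

*Proof:* Let $I=\{g\in\mathcal R:g(p)=0\}$. We find a vector field $V$ with coefficients in $\mathcal R$ such that $Vg(p)=0$ for all $g\in I$.

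If $g_b(p)=0$ for all $g\in I$, take $V=\partial_{b_2}$. Otherwise pick $f\in I$ with $f_b(p)\neq0$, choosing $f=Z$ if possible. Relabel so that $f_{b_1}(p)\ne0$, and put
$$V=f_{b_1}\partial_\sigma-f_\sigma\partial_{b_1}.$$
If the vectors $g_b(p)$, $g\in I$, span a line, then $\sigma=b_2$ works.

If not, take $f'\in I$ with $f_b,f'_b$ independent at $p$. As $p$ is not a regular zero of $(f,f')$, some scalar $\mu$ has $f_a=\mu f_b$ and $f'_a=\mu f'_b$ at $p$. The same $\mu$ serves for every $g\in I$. Indeed, if $g_b(p)\neq0$, pair $g$ with whichever of $f,f'$ has a $b$-gradient independent of it. If $g_b(p)=0$, pair $f+g$ with $f'$. Thus $g_a=\mu g_b$ at $p$ for all $g\in I$, and $\sigma=a_1$ works.

In each case $V$ maps $I$ into $I$. Hence $V^jg(p)=0$ for all $j$ and all $g\in I$. So every member of $I$ vanishes to infinite order along the integral curve of $V$ through $p$, and this curve has the required form. Finally, $I$ contains $Z$ and $D$. It contains $Z_{b_1}$ unless $Z_{b_1}(p)\ne0$. $\square$

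Let $\mathcal P^*$ consist of those $p\in\mathcal P$ for which $\rho\,u_x(c,\cdot)$ is not identically zero on $\{\theta:\alpha+\beta c=a\}$. Our perturbations of the prior leave this set unchanged.

**Lemma 4** *Let $m\ge2$. For almost every prior, no point of $\mathcal P^*$ is flat.*

Each order of vanishing imposes two equations, while the curve supplies only one new coefficient. Appendix A.4 makes this count precise.

*Proof of Theorem 1:* Fix a prior as in Lemma 4, a condition that involves neither $\delta$ nor the strategy. If $s_\infty=0$, Lemma 1 yields (a). For the true posterior has density proportional to $\rho$ with respect to $S_n$, and $\rho(\theta)>0$ a.s. under the true prior.

If $s_\infty>0$, then either (b) holds or the experimenter is trapped. In the latter case, Lemma 2 and Propositions 1 and 2 show that $S_\infty$ a.s. meets the hypotheses of Lemma 3. So it is flat, and lies outside $\mathcal P^*$. Since $a_\infty=\alpha+\beta x_\infty$, this is (c). $\square$

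*Proof of Theorem 2:* If $s_\infty=0$, then $W(\cdot,S_\infty)=\rho(\theta)u(\cdot,\theta)$, and Lemma 2 gives $x_n\to x^*(\theta)$. If the experimenter is trapped, (c) gives the same conclusion.

Suppose finally that $s_\infty>0$ and $c_\infty=\underline x$. The function $\rho\,u_x(\underline x,\cdot)$ is nonnegative. It is positive at the true state, which lies in the support of $S_\infty$. So $W_x(\underline x,S_\infty)>0$, contrary to Lemma 2. The other endpoint is symmetric. $\square$

## 5. CONCLUSION

SS traced incomplete learning to coarse feedback. In the normal regression model, the relevant notion of coarseness is exact: interior traps can be robust with one outcome, and are nongeneric with two. The dividing line cannot be found by listing self-confirming beliefs, since these exist on both sides of it. It reflects which of them a belief martingale can reach.

The results are asymptotic. We give no rate, and escape may be very slow when the prior is close to an exceptional one. Our proofs also use a scalar action, an affine response and normal noise. They leave open whether, with a continuum of states, a similar line separates binary signals from signals with three values.

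## A. APPENDIX

Throughout, $C$ denotes constants that may change from line to line. By the heat equation, derivatives of $W$ in $K$ are expectations of $\theta$-derivatives of $\rho u$. So $W$ is smooth up to $s=0$ and $\tau=0$, and each derivative is bounded by a polynomial in $|M|$. Since $M_j=E_j\theta$, the variable $\sup_j|M_j|$ has all moments. For $j\ge n$, the conditional moments of $M_j-M_n$ are bounded uniformly.

### A.1 An Euler Condition

Define $G_n=W_b(c_n,S_n)$ and
$$R_n=\sum_{j\ge n}\delta^{j-n}\big[W_b(x_j,S_j)-G_n\big],\qquad \Pi_n=E_nR_n.$$
The vector $\Pi_n$ measures how future departures from custom change the shadow value of the slope estimate.

Fix an optimal strategy and a history before period $n$. Consider playing $x$ now, and afterwards the same functions of $\xi_n,\xi_{n+1},\dots$ as the given strategy uses. This is feasible, because forecast errors are observed. Its value $J_n(x)$ is a.s. maximized at $x_n$.

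**Claim A.1** *With a constant that depends only on a bound for $|M_n|$,*
$$J_n'(x_n)=W_x(x_n,S_n)+\delta\,\frac{s_n}{\nu_n}\,E_n[\xi_n\cdot\Pi_{n+1}]+O(\kappa_n).$$

*Proof:* Let $\partial$ denote the derivative in $x$ at $x_n$, holding fixed the forecast errors and the later actions. Directly,
$$\partial k_n=s_nr_n/\nu_n+O(\kappa_n^2),\qquad \partial K_{n+1}=O(\kappa_n).$$
For $j>n$ we have $K_j^{-1}=K_{n+1}^{-1}+\Phi_j$, where $\Phi_j=\sum_{n<i<j}\phi(x_i)\phi(x_i)^\top$. Hence
$$\partial K_j=(I-K_j\Phi_j)\,\partial K_{n+1}\,(I-K_j\Phi_j)^\top=O\big((j-n)^2\kappa_n\big).$$
The same bound holds for $\partial k_j$. Moreover, $|r_j-r_n|\le C(j-n)\tau_n$. By (1),
$$\partial M_j=\xi_n\,\partial k_n^\top+\sum_{n<i<j}\xi_i\,\partial k_i^\top=\frac{s_n}{\nu_n}\,\xi_nr_j^\top+\text{error},$$
where the error has conditional $L^2$ norm $O((j-n)^3\kappa_n)$. Moving $M_j$ in the direction $\xi r_j^\top$ amounts to moving $b_j$ in the direction $\xi$. So
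$$\partial\,E_nW(x_j,S_j)=\frac{s_n}{\nu_n}E_n\big[\xi_n\cdot W_b(x_j,S_j)\big]+O\big((j-n)^3\kappa_n\big).$$
Such polynomial bounds hold at every $x$, and justify differentiating the discounted sum term by term. Sum with weights $\delta^{j-n}$, and use $E_n[\xi_n\cdot G_{n+1}]=E_n[\xi_n\cdot(G_{n+1}-G_n)]=O(\kappa_n)$. $\square$

*Proof of Lemma 2:* Since $\kappa_n\to0$, it suffices to show that the middle term in Claim A.1 vanishes. This is clear if $s_\infty=0$. If $s_\infty>0$, then $R_n\to0$ by Lemma 1. For $n\ge N$,
$$E_n|\Pi_{n+1}|^2\le E_n\sup_{j\ge N}|R_j|^2.$$
The right side converges a.s. to $\sup_{j\ge N}|R_j|^2$ as $n\to\infty$. Now let $N\to\infty$. $\square$

### A.2 Proof of Proposition 1

Fix an integer $L$. Call period $n$ *active* if $x_n$ is interior, $|M_n|\le L$, $s_n\ge1/L$, and the matrix $(Z_a,Z_b)$ at $S_n$ satisfies $|(Z_a,Z_b)z|\ge|z|/L$ for all $z\in\mathbb R^2$. If the experimenter is trapped with independent gradients, then for some $L$ all late periods are active. We show that this has probability zero.

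Write $Z_n=Z(S_n)$. In an active period $|x_n-c_n|\le L\kappa_n$. So $c$, $s$ and $\tau$ change by $O(\kappa_n^2)$, while
$$a_{n+1}-a_n=\tau_n\xi_n/\nu_n+b_{n+1}(c_{n+1}-c_n),\qquad b_{n+1}-b_n=\zeta_n\xi_n/\nu_n.$$
Put $\chi_n=(\tau_nZ_a+\zeta_nZ_b)/\nu_n$, so that $\kappa_n/C\le|\chi_n|\le C\kappa_n$. We have three estimates:
$$|Z_{n+1}-Z_n-\chi_n\cdot\xi_n|\le C\kappa_n^2(1+|\xi_n|)^C, \tag{A-1}$$
$$|\Pi_n|\le\delta E_n|\Pi_{n+1}|+C_0\kappa_n, \tag{A-2}$$
$$|Z_n|\le C_0\kappa_n+C_0E_n\big[|\xi_n|\,|\Pi_{n+1}|\big]. \tag{A-3}$$
The first is Taylor's theorem. The second follows from the identity
$$\Pi_n-\delta E_n\Pi_{n+1}=W_b(x_n,S_n)-G_n+\frac{\delta}{1-\delta}(E_nG_{n+1}-G_n).$$
The third is Claim A.1 with $J_n'(x_n)=0$.

Let $d_n=E_n|Z_n+\chi_n\cdot\xi_n|-|Z_n|\ge0$. By (A-1), $E_n|Z_{n+1}|-|Z_n|=d_n+O(\kappa_n^2)$. Because $\xi_n$ is normal, any upper bound on $|Z_n|/\kappa_n$ gives a positive lower bound on $d_n/\kappa_n$.

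Set $\eta=1/(2C_0\sqrt m)$ and
$$U_n=\max\{|\Pi_n|,\eta|Z_n|\},\qquad Q_n=U_n+N|Z_n|.$$

**Claim A.2** *For a suitable constant $N$, in every sufficiently late active period,*
$$E_nQ_{n+1}-Q_n\ge\frac{\tau_n}{2\log n}-C\kappa_n^2.$$

*Proof:* We choose a large constant $A$ in the first two cases, and then $N$ in the third.

*Case 1: $U_n=|\Pi_n|>A\kappa_n$.* By (A-2), $E_n|\Pi_{n+1}|\ge(A-C_0)\kappa_n$. Using (A-2) again,
$$E_n|\Pi_{n+1}|-|\Pi_n|\ge(1-\delta)(A-C_0)\kappa_n-C_0\kappa_n\ge\kappa_n$$
for $A$ large. As $d_n\ge0$ and $\kappa_n\ge\tau_n$, the claim follows.

*Case 2: $U_n=\eta|Z_n|>A\kappa_n$.* Write $U_{n+1}=\eta|Z_{n+1}|+H$, with $H\ge0$. By (A-1), $E_n[|\xi_n||Z_{n+1}|]\le\sqrt m|Z_n|+C\kappa_n$. Then (A-3) yields
$$|Z_n|/2\le C\kappa_n+C_0E_n[|\xi_n|H].$$
For $A$ large, this gives $E_n[|\xi_n|H]\ge\kappa_n\ge\tau_n$. Since $H\le C(1+|\xi_n|)^C$, the event $|\xi_n|>\log n$ contributes at most $\tau_n/2$ for large $n$. Thus $E_nH\ge\tau_n/(2\log n)$, which suffices.

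*Case 3: $U_n\le A\kappa_n$.* Now $|Z_n|\le A\kappa_n/\eta$, so $d_n\ge\gamma\kappa_n$ for a constant $\gamma>0$. Since $U$ falls by at most $A\kappa_n$, it is enough to take $N=(A+1)/\gamma$. $\square$

Let $T$ be the first inactive period from a large date $n_0$ on. The variable $\sup_nQ_n$ is integrable and $\sum\kappa_n^2$ is bounded. Summing Claim A.2 gives
$$E\sum_{n_0\le n<T}\tau_n/\log n<\infty.$$
But $\sum\tau_n/\log n$ diverges, and so $T<\infty$ a.s. $\square$

### A.3 Proof of Proposition 2

We adapt the logarithmic potential proof that planar Brownian motion misses points (see Revuz and Yor (1999)).

**Interpolation.** Regard $y_n$ as the increment over $[n,n+1]$ of a continuously observed process with drift $\alpha+\beta x_n$ and standard Brownian noise. Posteriors at integer times are unchanged. The Kalman–Bucy equations for adapted regressors (Liptser and Shiryaev (2001), chapter 12) are $dM=dB\,(K\phi)^\top$ and $dK=-K\phi\phi^\top K\,dt$. Here $B$ is a Brownian motion in the observation filtration. With $\zeta=s(x-c)$, they read
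$$da=\tau\,dB+b\,dc,\quad db=\zeta\,dB,\quad dc=\frac{\tau\zeta}{s}\,dt,\quad ds=-\zeta^2dt,\quad d\tau=-\tau^2dt.$$
In particular, $\kappa^2=\tau^2+\zeta^2$ has integral at most $\tau_0+s_0$.

**Localization.** Near a regular zero, put $Y=(f_bf_b^\top)^{-1/2}f$. On a small ball $O$ around that zero, with closure in $\mathcal P$, we have
$$Y_bY_b^\top=I+O(|Y|),\qquad Y_bY_b^\top\ge I/2,\qquad |\tau Y_a+\zeta Y_b|^2\ge\gamma\kappa^2,$$
for some $\gamma>0$. Countably many such balls cover the regular zeros. Fix one of them and an integer $t_0$. Let $T$ be the first time $t\ge t_0$ at which $(a,b,c,s)\notin O$. It suffices to show that the event $\mathcal A=\{T=\infty,\ Y_t\to0\}$ is null.

On $[t_0,T)$, Itô's formula gives $dY=(\tau Y_a+\zeta Y_b)\,dB+O(\kappa^2)\,dt$. The covariance rate $\Sigma$ of $Y$ satisfies
$$\Sigma=\zeta^2I+O(\tau\kappa+|Y|\kappa^2),\qquad \operatorname{tr}\Sigma\ge\gamma\kappa^2,\qquad \lambda_{\min}(\Sigma)\ge\kappa^2/4-C\tau^2.$$
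Let $q_0=(|Y|^2+\tau)^{1/2}$.

**Claim A.3 (Errors)** *For $t\ge t_0$, on $\{T>t\}$ we have $E_t\int_t^T\kappa^2/q_0\le C$.*

*Proof:* The drift of $q_0$ is
$$\frac{\operatorname{tr}\Sigma-Y^\top\Sigma Y/q_0^2-\tau^2}{2q_0}+O(\kappa^2)\ \ge\ \frac{\kappa^2}{8q_0}-C\tau^{3/2}-C\kappa^2.$$
The process $q_0$ is bounded, and the last two terms have bounded integrals. $\square$

Now fix $\epsilon\ge\tau$, and let $q^2=|Y|^2+\epsilon$ and $z=\epsilon/q^2\in(0,1]$. The drift of $\log q^2$ is
$$\frac{\epsilon\operatorname{tr}\Sigma+\big(|Y|^2\operatorname{tr}\Sigma-2Y^\top\Sigma Y\big)}{q^4}+O(\kappa^2/q).$$
*Because $Y$ has two coordinates, the bracket vanishes when $\Sigma$ is a multiple of $I$.* It is therefore $O(|Y|^2\tau\kappa+|Y|^3\kappa^2)$. Use $C|Y|^2\tau\kappa\le\gamma\epsilon\kappa^2/2+C_1|Y|^4\tau^2/\epsilon$ and $\kappa\ge\tau$ to get
$$\text{drift of }\log q^2\ \ge\ \frac{\tau^2}{\epsilon}\Big[\frac\gamma2z^2-C_1(1-z)^2\Big]-\frac{C\kappa^2}{q_0}. \tag{A-4}$$
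The constants do not depend on $\epsilon$.

**Claim A.4 (Separation)** *There is $\eta\in(0,1/2)$ such that a.s. on $\{T=\infty\}$, we have $|Y_t|^2>\tau_t^{1-\eta}$ at arbitrarily large rational times.*

*Proof:* Let $\epsilon=L\tau_t$ vary with time, where $L=\max\{1,2C_1\}$. This adds $-\tau z$ to the drift. Apart from the last term of (A-4), the drift is then at least
$$\tau\Big[-1+\frac{1-z}2+\frac{\gamma z^2}{2L}\Big]\ge-(1-2\eta)\tau$$
for some $\eta\in(0,1/2)$. Since $d\log\tau=-\tau\,dt$, the process
$$\log(|Y|^2+L\tau)-(1-2\eta)\log\tau+C\int_{t_0}^t\kappa^2/q_0,$$
stopped at $T$, is a continuous local martingale plus a nondecreasing process. So a.s. it does not tend to $-\infty$. By Claim A.3, $\limsup(|Y|^2+L\tau)/\tau^{1-2\eta}>0$ on $\{T=\infty\}$. The claim follows, by continuity of paths. $\square$

Finally, fix a rational $t\ge t_0$ with $\tau_t<1$, and hold $\epsilon=\tau_t$ constant from time $t$ on. As $\int_t^\infty\tau^2=\tau_t$, (A-4) and Claim A.3 bound the expected fall in $\log q^2$ by a constant. Also $\log q^2$ is bounded above, and it tends to $\log\tau_t$ on $\mathcal A$. Hence on $\{T>t\}$,
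$$\log(|Y_t|^2+\tau_t)\le\Pr{}_t(\mathcal A)\log\tau_t+C.$$
At the times given by Claim A.4, this implies $\Pr_t(\mathcal A)\le1-\eta+C/|\log\tau_t|$. But Lévy's zero–one law says that $\Pr_t(\mathcal A)\to1$ a.s. on $\mathcal A$. So $\mathcal A$ is null. $\square$

### A.4 Proof of Lemma 4

The method is that of Thom's jet transversality theorem. Let $N=2m+2$. Let $\mathcal J$ be the space of polynomials of degree at most $N$ in $(a,b)$, and let $\ell=\dim\mathcal J$. The *jet* of a function at $p$ is its Taylor polynomial of degree $N$ in $(a,b)$, in coordinates centered at $p$.

**Claim A.5** *The jets of $Z$ at flat points lie in finitely many smooth images of manifolds of dimension $\ell-N-1$. These do not depend on the prior or on $p$.*

*Proof:* Fix the labeling, the coordinate $\sigma$, and one of the two alternatives in the definition of flatness. For $P\in\mathcal J$, let $F(P)$ be $P_{b_1}$ in the first alternative. In the second, let it be $P_{a_2}P_{b_1}-P_{a_1}P_{b_2}$, and restrict to $P_{b_1}(0)\ne0$.

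Up to order $N$, the curve is $b_1=g(\sigma)$, where $g$ is a polynomial with $g(0)=0$. It has $N$ free coefficients. Flatness requires that along this curve
$$P=O(\sigma^{N+1}),\qquad F(P)=O(\sigma^N).$$
These are two blocks of equations in $(P,g)$, of sizes $N+1$ and $N$. We check that their differentials are independent.

Adding multiples of $\sigma^i$ to $P$, for $0\le i\le N$, moves the first block freely. Next let $0\le i<N$. In the first alternative, add $(b_1-g(\sigma))\sigma^i$, truncated at degree $N$. In the second, add $a_2\sigma^i$. This leaves the first block unchanged. It changes $F(P)$ along the curve by $\sigma^i$ or by $\sigma^iP_{b_1}$, respectively, and so moves the second block freely.

The solutions therefore form a manifold of dimension $\ell+N-(2N+1)$. Project it to $\mathcal J$. $\square$

Let $Z^h$ be defined like $Z$, with $\rho h$ in place of $\rho$. Up to a positive constant, which does not affect flatness, the perturbed prior has marginal payoff $Z+\sum_j\omega_jZ^{h_j}$.

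**Claim A.6** *At each $p\in\mathcal P^*$, the jets of $Z^{h_1},Z^{h_2},\dots$ span $\mathcal J$.*

*Proof:* Otherwise some nonzero combination $\sum_{i,k}\lambda_{ik}\partial_a^i\partial_b^kZ^h(p)$, over multi-indices with $|i|+|k|\le N$, vanishes for every $h_j$. By density it vanishes for all $h\in C_c^\infty$.

Use the level $l=\alpha+\beta c$ and the slope $\beta$ as coordinates for $\theta$. Put $\Psi=\rho\,u_x(c,\cdot)$, and let $\varphi$ be the $N(0,sI)$ density. Then
$$Z^h=\int(h\Psi)(a,\beta)\,\varphi(\beta-b)\,d\beta.$$
As $p\in\mathcal P^*$, we have $\Psi(a,\beta^\circ)\neq0$ for some $\beta^\circ$. So $h\Psi$ can be any test function supported near $(a,\beta^\circ)$. Take it equal to $(l-a)^i\psi(\beta)$ for $l$ near $a$, with $\psi$ arbitrary. It follows that $\sum_k\lambda_{ik}\partial_b^k\varphi(\beta-b)=0$ for $\beta$ near $\beta^\circ$. Hermite polynomials are linearly independent, so every $\lambda_{ik}=0$, a contradiction. $\square$

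Thus countably many open sets $O$ cover $\mathcal P^*$, on each of which the jets of some $\ell$ fixed functions $Z^{h_j}$ form a basis of $\mathcal J$. Fix $O$, and fix the coefficients $\omega_j$ of all the other functions. Given $p\in O$ and $P\in\mathcal J$, exactly one value in $\mathbb R^\ell$ of the remaining coefficients makes the perturbed jet at $p$ equal to $P$. This value is smooth in $(p,P)$.

By Claim A.5, the values that create a flat point in $O$ lie in smooth images of manifolds of dimension
$$(2m+2)+(\ell-N-1)=\ell-1.$$
They are therefore Lebesgue null. The set of sequences $\omega$ for which some jet over $O$ lies in the images of Claim A.5 is $\sigma$-compact, and hence measurable. Fubini's theorem completes the proof. $\square$

### A.5 Proof of Theorem 3

Take a smooth $\rho\ge0$, compactly supported in the given open set, with $\rho(\theta^*)>0$. Put $c^*=x^*(\theta^*)$ and $a^*=\alpha^*+\beta^*c^*$. The myopic action $\hat x(S)$ solves $W_x=0$. It is smooth near $(a^*,\beta^*,c^*,0,0)$, where $\hat x=c^*$ and $\hat x_b\ne0$.

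So for small $s_0>0$ there is $b_0$ near $\beta^*$ such that $\hat x=c^*$ at $S^\circ=(a^*,b_0,c^*,s_0,0)$. The number $\lambda=s_0\hat x_b(S^\circ)$ is small and nonzero. Since
$$E|1+\lambda\xi|^{3/4}=1-\tfrac3{32}\lambda^2+o(\lambda^2),$$
we can fix $s_0$ so that this expectation is at most $1-3\eta$, for some $\eta>0$. Let $S_0$ equal $S^\circ$, except for a small $\tau_0>0$.

Let $T$ be the time of first exit from a small ball around $S^\circ$. Define $g=\tau\hat x_a+\zeta\hat x_b$, where $\zeta=s(\hat x-c)$. Then $g(S^\circ)=0$, and $\kappa\le C(|g|+\tau)$ on the ball. To first order, $\hat x$ moves by $g\xi/\nu$. Thus on $\{T>n+1\}$, Taylor's theorem gives
$$g_{n+1}=g_n\big(1+s_n\hat x_b\,\xi_n/\nu_n\big)+O\big(\kappa_n^2(1+\xi_n^2)\big).$$
Let $\mu_n=E[|g_n|^{3/4};T>n]$. If the ball is small enough,
$$\mu_{n+1}\le(1-2\eta)\mu_n+CE[\kappa_n^{3/2};T>n]\le(1-\eta)\mu_n+C\tau_n^{3/2}.$$
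These estimates hold with uniform constants when $\rho$ is replaced by $\rho(1+h)$ with $\|h\|_{C^6}$ small, because $\hat x$ then changes little in $C^3$. Summing,
$$E\sum_{n<T}\kappa_n^2\le C\big(|g_0|^{3/4}+\tau_0^{1/2}\big).$$
The right side is arbitrarily small when $\tau_0$ and $\|h\|_{C^6}$ are small. By (1), the left side controls both the variance of the stopped martingale $M$ and the expected movement of $K$. Doob's and Markov's inequalities then give $\Pr(T=\infty)>1/2$.

On that event $s_\infty>0$, and $x_n$ converges to an interior $c_\infty$. The law $S_\infty$ has full support on the line $\alpha+\beta c_\infty=a_\infty$. This line passes near $\theta^*$, where $\rho>0$ and $x^*$ is strictly monotone along it. So with positive probability $T=\infty$, $\rho(\theta)>0$ and $x^*(\theta)\ne c_\infty$. This event also has positive probability under the true prior. $\square$
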